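# In three or more variables Newton's iterates can converge to non-stationary points from almost every start

Claude

*Autonomous unpublished manuscript*

**Abstract** We study Newton's method for minimization with line searches that are deterministic, keep no memory, see the objective only along the search ray, and obey the usual safeguards against long and short steps. In dimension $n\ge3$, each such search fails on some strictly convex $C^\infty$ function with bounded level sets: for some starting point the Hessian is positive definite at every iterate, but the limit is not stationary. If the search is exact, or accepts the unit step on nearly quadratic rays, the iterates can be made to converge to non-stationary points from almost every starting point. One function does this for any given countable family of such searches. In this result a gradient step is taken when the Hessian is singular, which happens at most finitely often along the failing sequences. In the plane, by contrast, we give a Wolfe line search that converges for every function of the same class.

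## 1. Introduction

Line searches are meant to make Newton's method converge from remote starting points. We ask how far they can fall short of this on the class $\mathcal F$ of strictly convex $C^\infty$ functions $f:\mathbb R^n\to\mathbb R$ with bounded level sets. The only stationary point of such a function is its minimizer. The iterates are given by

$$\nabla^2f(x_k)d_k=-\nabla f(x_k),\qquad x_{k+1}=x_k+\alpha_kd_k. \tag{1}$$

So that they are defined for all $x_0$, we take $d_k=-\nabla f(x_k)$ when $\nabla^2f(x_k)$ is singular, and we keep the sequence constant if it reaches the minimizer. The step size is chosen by looking at the restriction $\varphi(\alpha)=f(x_k+\alpha d_k)$, $\alpha\ge0$, of $f$ to the *search ray*. The Wolfe conditions, for instance, ask that

$$\varphi(\alpha)\le\varphi(0)+\eta\alpha\varphi'(0)\qquad\text{and}\qquad\varphi'(\alpha)\ge\beta\varphi'(0). \tag{2}$$

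Fletcher [3] asked whether Newton iterates with positive definite Hessians and steps satisfying (2) can accumulate at a non-stationary point $z$. Byrd, Marazzi and Nocedal [2] excluded this when $\nabla^2f(z)$ has rank $n-1$ and $\nabla f(z)$ is not in its range. Mascarenhas [7] answered the question with two non-convex functions of two variables with locally Lipschitz Hessians; see also [6]. Jarre and Toint [5] then gave strictly convex $C^2$ examples, one for Wolfe steps and one for exact searches. Bolte and Pauwels [1] showed that the continuous Newton flow of a $C^k$ convex function need not converge.

The examples in [5, 7] exhibit particular sequences of iterates. One could therefore hope to escape them by choosing the steps more cleverly, or by choosing $x_0$ at random. To examine both hopes we fix the line search first and build the function afterwards.

By a *line search* we mean a map $L$ that assigns a step $\alpha=L(x_k,d_k,\varphi)>0$ such that, for constants $0<\eta\le\beta<1$ and $0<\tau\le1$,

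$$\varphi(\alpha)\le\varphi(0)+\eta\alpha\varphi'(0)\quad\text{or}\quad\varphi'(\alpha)\le0, \tag{3}$$

$$\alpha\ge1\quad\text{or}\quad\varphi'(\alpha/\tau)\ge\beta\varphi'(0). \tag{4}$$

We assume that $x_k\mapsto x_{k+1}$ is Borel measurable for each $f\in\mathcal F$. The map $L$ may use the whole function $\varphi$, at any cost. Since $\varphi$ is convex, (3) and (4) hold for the exact search, for weak and strong Wolfe steps, and for Goldstein steps. They also hold for Armijo backtracking from $\alpha=1$ with reduction factors at least $\tau$.

We say that $L$ *accepts unit steps* if, for some $\delta>0$, it returns $\alpha=1$ whenever

$$|\varphi'(1)|\le\delta|\varphi'(0)|\qquad\text{and}\qquad\left|\varphi(1)-\varphi(0)-\tfrac12\varphi'(0)\right|\le\delta|\varphi'(0)|. \tag{5}$$

Any Armijo, Goldstein or Wolfe search with $\eta<1/2$ that tries $\alpha=1$ first has this property, which is the usual route to quadratic convergence [9]. We call $L$ *standard* if it is exact or accepts unit steps. Our main result is this:

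**Theorem 1.** *Let $n\ge3$, let $L_1,L_2,\dots$ be standard line searches, and let $\mu$ be a Borel probability measure on $\mathbb R^n$. There is $f\in\mathcal F$ such that:*

*(a) $\nabla^2f$ is positive definite except at the minimizer and on countably many line segments.*

*(b) For every $i$ and $\mu$-almost every $x_0$, the iterates generated with $L_i$ converge to a non-stationary point, and $\nabla^2f(x_k)$ is positive definite for all large $k$.*

*If $L_1$ accepts unit steps and $\varepsilon>0$ is given, we can also require:*

*(c) $f(x)=|x|^2/2$ for $|x|\ge\varepsilon$. From every $x_0$ with $|x_0|\ge\varepsilon$, the iterates generated with $L_1$ converge to the same non-stationary point, and $\nabla^2f(x_k)$ is positive definite for all $k$.*

With a suitable $\mu$, part (b) covers Lebesgue almost every $x_0$ and also every $x_0$ with rational coordinates. If we prefer to stop at singular Hessians, the method still misses the minimizer from almost every start.

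For the exact search, "almost every" cannot be improved to "every non-optimal". Indeed, take a surface $\{f=t\}$ on which $\nabla^2f$ is positive definite, and let $x^*$ be the minimizer. At a maximizer of $\nabla f(x)^t(x-x^*)$ on this surface, $\nabla^2f(x)(x-x^*)$ is parallel to $\nabla f(x)$. From that point one step reaches $x^*$.

Searches that are not standard do not restore global convergence, except in the plane:

**Theorem 2.** *If $n\ge3$, then for every line search there are $f\in\mathcal F$ and $x_0$ such that $\nabla^2f(x_k)$ is positive definite for all $k$ and $x_k$ converges to a non-stationary point.*

**Theorem 3.** *If $n=2$, $0<\eta<\beta<1$ and $\eta<1/2$, there is a line search that satisfies (2), accepts unit steps, and makes $x_k$ converge to the minimizer for all $f\in\mathcal F$ and all $x_0$.*

Thus the restriction $n\ge3$ in Theorems 1 and 2 is sharp.

We borrow several ideas. Changing the Hessian at the iterates while keeping values and gradients comes from [7], and perturbing the function without disturbing the line search comes from [5]. Building the function in response to the algorithm is the resisting oracle technique of Nemirovski and Yudin [8].

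Our functions are not analytic, and their failing steps $\alpha_k$ tend to zero, so the results concern exact arithmetic. They do not cover randomized searches, searches with memory, or searches that inspect derivatives transversal to the ray. Nor do we decide whether particular searches, such as backtracking, can fail from almost every start in the plane.

Section 2 builds an example with one bad starting point. Section 3 leads almost all starting points into copies of it, and Section 4 treats the plane.

## 2. The basic example

This section proves the following proposition. Applied to $f(x)=|x|^2/2$, it gives Theorem 2.

**Proposition 1.** *Let $n\ge3$, $f\in\mathcal F$, and let $L$ be a line search. Let $U$ be an open ball centered at $\bar x$, on whose closure $\nabla f\ne0$ and $\nabla^2f$ is positive definite. There is $g\in\mathcal F$ such that:*

*(i) $g-f$ has compact support in $U$, and vanishes at $\bar x$ together with its gradient.*

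*(ii) In $U$, the Hessian of $g$ is singular only on a line segment.*

*(iii) The iterates for $g$ that start at $\bar x$ stay in $U$, have positive definite Hessians, and converge to a non-stationary point. Their search rays miss the set $\{x\notin U: f(x)\le f(\bar x)\}$.*

*(iv) For each $m$, $\|g-f\|_{C^m}$ has a bound that depends only on $m,\eta,\beta,\tau,U$ and the restriction of $f$ to $U$.*

Newton directions are covariant under affine changes of $x$ and increasing affine changes of $f$. Such changes turn $L$ into another line search with the same constants, and we use them freely.

### 2.1. Changing a convex function locally

The first tool is the standard logarithmic cutoff.

**Lemma 1.** *Suppose $f_0$ and $f_1$ are smooth and have the same value and gradient at $0$, and that $\lambda I\preceq\nabla^2f_i\preceq MI$ on $B(0,\rho)$ with $\lambda>0$. There is a smooth $\chi$, compactly supported in this ball, equal to $1$ near $0$ and depending only on $\rho,\lambda,M$, such that $\nabla^2\big(f_0+\chi(f_1-f_0)\big)\succeq\lambda I/2$ on the ball.*

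*Proof.* Take $\chi(x)=\chi_0(T^{-1}\log(\rho/|x|))$, where $T\ge1$ and $\chi_0:\mathbb R\to[0,1]$ is smooth, zero on $(-\infty,1]$ and one on $[2,\infty)$. Then $|x||\nabla\chi|+|x|^2\|\nabla^2\chi\|=O(1/T)$. Moreover $|f_1-f_0|\le M|x|^2$ and $|\nabla f_1-\nabla f_0|\le M|x|$. The Hessian is therefore $(1-\chi)\nabla^2f_0+\chi\nabla^2f_1+O(M/T)$, and we take $T$ large. □

The second tool allows the curvature to be almost zero.

**Lemma 2.** *Let $\omega:\mathbb R^l\to[0,1]$, $q(a)$ and $h(y)$ be smooth, with $\|\nabla^2\omega\|\le C$ and $\nabla^2q\succeq\lambda I$. Suppose $u=h-|y|^2/2$ satisfies $C(|u|+4|\nabla u|^2)\le\lambda/2$. Then the Hessian of $q(a)+|y|^2/2+\omega(a)u(y)$ dominates the block diagonal matrix with blocks $\lambda I/2$ and $(1-\omega)I/2+\omega\nabla^2h$.*

*Proof.* Taylor's formula for the non-negative function $1-\omega$ gives Glaeser's inequality $|\nabla\omega|^2\le2C(1-\omega)$, see [4]. So the mixed term of the Hessian form at $(\xi,\zeta)$ satisfies

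$$2|\nabla\omega^t\xi|\,|\nabla u^t\zeta|\le4C|\nabla u|^2|\xi|^2+\tfrac12(1-\omega)|\zeta|^2.$$

The diagonal blocks are $\nabla^2q+u\nabla^2\omega$ and $(1-\omega)I+\omega\nabla^2h$, and the claim follows. □

Together these lemmas let us prescribe a Newton direction without changing the function on the previous search line.

**Lemma 3.** *Let $h$ be smooth on the closed disc $\Delta\subset\mathbb R^2$ with center $y$ and radius $1/M$, and let $I/M\preceq\nabla^2h\preceq MI$. Let $e,v$ be unit vectors with $|\det(e,v)|\ge1/M$ and $\nabla h(y)^tv<0$. For every large $\Lambda$ there is a smooth $b$, supported in the interior of $\Delta$, such that:*

- *$b=0$ on the line $y+\mathbb Re$, and $\nabla b(y)=0$;*
- *$\nabla^2(h+b)$ is positive definite, and the Newton direction of $h+b$ at $y$ is $\Lambda v$.*

*For $m\ge1$, $\|b\|_{C^m}$ is bounded in terms of $m$, $M$ and $\|h\|_{C^m}$, uniformly in $\Lambda$.*

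*Proof.* Assume $y=0$ and put

$$q(t)=h(te),\qquad \hat v=v+\frac{q'(0)}{\Lambda q''(0)}\,e,\qquad \epsilon=-\frac{\nabla h(0)^t\hat v}{\Lambda}.$$

For large $\Lambda$ we have $0<\epsilon<1$ and $|\hat v|\le2$. The coordinates $(t,s)\mapsto te+s\hat v$ then have distortion bounded in terms of $M$.

The function $h_1=q(t)-\epsilon\Lambda s+s^2/2$ agrees with $h$ on $s=0$ and has the same gradient at $0$. By Lemma 1 we can replace $h$ by $h_1$ on a square $|t|,|s|\le\rho$, with $\rho$ depending only on $M$. This changes nothing on $s=0$.

Fix a smooth convex $\Gamma$ that vanishes near $0$ and equals $s^2/2$ for $|s|\ge1$. Fix a cutoff $\omega(t)$ that is supported in $(-\rho,\rho)$ and equals $1$ near $0$. Add $\omega(t)u(s)$ to the function, where

$$u(s)=(1-\epsilon)\left(\rho_1^2\,\Gamma(s/\rho_1)-s^2/2\right).$$

Here $u(0)=u'(0)=0$, $1+u''\ge\epsilon$, and $|u|+|u'|=O(\rho_1)$. By Lemma 2, the Hessian remains positive definite for some $\rho_1<\rho$ that depends only on $M$.

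Near $0$ the result is $q(t)-\epsilon\Lambda s+\epsilon s^2/2$. Its Newton direction at $0$ is $-(q'(0)/q''(0))e+\Lambda\hat v=\Lambda v$. All the cutoffs depend only on $M$, which gives the bounds. □

We will also use a simple estimate. If $h$ and $h+b$ are convex, and $b$ is supported in a disc of radius $\rho$ on which $\|\nabla^2h\|\le K$, then

$$|\nabla b|\le2\rho K. \tag{6}$$

This holds because, along any chord of the disc, the slopes of $h$ and $h+b$ are monotone and agree at both ends.

### 2.2. Definition of the example

By Lemma 1 we may replace $f$ near $\bar x$ by its quadratic Taylor polynomial. After affine changes, $f(x)=|x|^2/2$ on a ball around $\bar x$, contained in $U$, whose radius is as large as we please. This ball does not contain the origin.

Write $x=(a,y)\in\mathbb R^{n-2}\times\mathbb R^2$. Rotate so that $\bar x=(a_0,y_0)$, where $|y_0|=1$ and $a_0$ lies on the first axis, with $|a_0|\ge2$. Take a compactly supported $\omega(a)\in[0,1]$ with $\|\nabla^2\omega\|\le1/144$, such that $J=\{\omega=1\}$ is a segment of the first axis containing $[a_0-e_1,a_0+e_1]$. A dilation and translation of a fixed cutoff will do. We may assume that $\operatorname{supp}\omega\times\{|y|\le5\}$ lies in the ball above. The example has the form

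$$g(a,y)=f(a,y)+\omega(a)\left(h(y)-|y|^2/2\right), \tag{7}$$

where $h$ is smooth and convex, equals $|y|^2/2$ for $|y|\ge2$, and has positive definite Hessian for $y\ne0$.

By (6), $u=h-|y|^2/2$ satisfies $|\nabla u|\le4$ and $|u|\le8$. Lemma 2 then shows that $g\in\mathcal F$, and that in $U$ its Hessian can be singular only on $J\times\{0\}$. On $J$ we have $\nabla\omega=0$ and $\nabla^2\omega\,e_1=0$. So, for $a\in J$ and $y\neq0$, the Newton direction of $g$ is

$$\left(-a,\ -\nabla^2h(y)^{-1}\nabla h(y)\right). \tag{8}$$

We will make the second component so long that $a$ barely moves, while $y$ spirals to $0$. The function $h$ is a radial function $H$ plus one correction $b_k$ for each iterate.

*The radial function.* Let $Z:(0,\infty)\to(0,1]$ be smooth and non-decreasing, with $Z(s)=s$ for $s\le1/2$ and $Z(s)=1$ for $s\ge1$. For a sequence $1/4\ge\varrho_1>\varrho_2>\dots\to0$, chosen below, put

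$$w(r)=\prod_{j\ge1}Z(r/\varrho_j),\qquad H(y)=\frac12+\int_1^{|y|}w(s)\,s\,ds.$$

The function $w$ is non-decreasing, equals $1$ for $r\ge1/4$, and is $O(r^N)$ at $0$ for every $N$.

For $0<r\le1$, let $\nu=\nu(r)$ be the number of $j$ with $\varrho_j\ge r/2$. On the annulus $1/2\le|z|\le2$ consider $H_r(z)=H(rz)/(r^2w(r))$, normalized by a constant to vanish on $|z|=1$. Its gradient is $z\,w(r|z|)/w(r)$. This ratio is a product of $\nu$ factors of the form $Z(s|z|)/Z(s)$. Such factors are bounded away from zero and have bounded derivatives of each order, uniformly in $s>0$.

Hence the $C^m$ norms of $H_r$ have bounds that depend only on $m$ and $\nu$, and not on the $\varrho_j$. Likewise there are a non-increasing $w_*(\nu)\in(0,1]$ and a non-decreasing $K(\nu)\ge1$ such that, on the annulus,

$$w(r|z|)/w(r)\ge w_*\qquad\text{and}\qquad w_*I\preceq\nabla^2H_r\preceq KI.$$

Define $\sigma=\eta/16$ and the following non-increasing functions of $\nu$:

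$$\theta=\frac\sigma5\min\{\eta,\,1-\beta,\,(1-\eta)w_*\},\qquad c=\frac{\tau\sigma(1-\beta)}{2K},\qquad \frac1M=\min\left\{\frac\theta{4K},\,\frac{c^2}4,\,\frac{\eta\sigma c}{10}\right\}.$$

Let $K_m(\nu)$, non-decreasing in $m$, bound the $C^m$ norms of $H_r$ and of all corrections that Lemma 3 produces for $H_r$ with this $M$ at points of the unit circle. We now choose the $\varrho_j$ so that

$$\varrho_\nu\le\frac1{2K_\nu(\nu)}. \tag{9}$$

If $\nu(r)\ge m\ge1$, then (9) gives $K_m(\nu(r))\le1/r$. The derivatives of order $m$ of $H$ on $|y|=r$ are then at most $w(r)r^{1-m}$, which tends to $0$. Thus $H$ is $C^\infty$.

*The corrections.* Identify $\mathbb R^2$ with $\mathbb C$. Given the iterate $(a_k,y_k)$, put

$$r_k=|y_k|,\qquad v_k=\left(-\sigma+i\sqrt{1-\sigma^2}\right)y_k/r_k,\qquad \ell_k=y_k+\mathbb Rv_k.$$

Apply Lemma 3 to $H_{r_k}$ at $y_k/r_k$, with $v=v_k$ and $e=v_{k-1}$, where $v_{-1}=y_0$. Undoing the scaling gives a correction $b_k$, supported within distance $r_k/M$ of $y_k$. The Newton direction of $H+b_k$ at $y_k$ is $\Lambda_kr_kv_k$.

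We take $\Lambda_k>4/r_k$ so large that

$$\frac{4|a_0|}{\Lambda_kr_k}\le\frac{2^{-k-1}}{|a_0|}\qquad\text{and}\qquad\frac{|a_0|^2}{\Lambda_kr_k^2w(r_k)}\le\frac\theta2. \tag{10}$$

We then let $L$ choose $\alpha_k$ for the function (7) with $h=H+b_0+\dots+b_k$. This defines $(a_{k+1},y_{k+1})$. In the end, $h=H+\sum_kb_k$. Table 1 summarizes the construction.

**Table 1.** The basic example

| Objective | Direction $d_k$ | $a_{k+1}$ | $y_{k+1}$ | Limit | Gradient at the limit |
|---|---|---|---|---|---|
| (7) | $(-a_k,\ \Lambda_kr_kv_k)$ | $(1-\alpha_k)a_k$ | $y_k+\alpha_k\Lambda_kr_kv_k$ | $(a_\infty,0)$ | $(a_\infty,0)\ne0$ |

### 2.3. Verification

We check by induction on $k$ that the construction is consistent. The induction hypothesis includes that the earlier corrections vanish on the disc $|y|\le(1+1/M)r_k$.

*The step lengths.* By the first inequality in (10), the steps $\alpha\le4/(\Lambda_kr_k)$ move $a$ by a total of at most $1/|a_0|$ over all iterations. So $a$ stays in $J$ for these steps, and (8) applies.

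Parametrize the $k$th ray by $s=\alpha\Lambda_k$. Let $\Phi(s)$ be the change in the objective divided by $r_k^2w(r_k)$, and let $\psi(s)=H_{r_k}(y_k/r_k+sv_k)$. For $0\le s\le2\sigma$ the point $y=y_k+sr_kv_k$ satisfies $|y|^2=r_k^2(1-s(2\sigma-s))\le r_k^2$. On this interval, (6), (10) and the monotonicity of $w$ give

$$|\Phi'-\psi'|\le\theta,\qquad\psi'(s)=(s-\sigma)\frac{w(|y|)}{w(r_k)},\qquad\psi(s)\ge\frac{s^2}2-\sigma s.$$

At $s^*=(2-\eta)\sigma$ we obtain $\Phi'(s^*)\ge(1-\eta)\sigma w_*-\theta>0$ and

$$\Phi(s^*)\ge-s^*\left(\frac{\eta\sigma}2+\theta\right)>-\eta s^*(\sigma-\theta)\ge\eta s^*\Phi'(0).$$

By convexity, both alternatives in (3) fail for $s\ge s^*$. So $s_k=\alpha_k\Lambda_k$ is less than $s^*$, and $\alpha_k<1$.

If $s_k/\tau\le2\sigma$, then (4) gives $-\sigma+Ks_k/\tau+\theta\ge-\beta(\sigma+\theta)$, and hence $s_k\ge c$. Otherwise $s_k>2\sigma\tau\ge c$. Whatever $L$ does, therefore,

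$$c(\nu(r_k))\le s_k\le(2-\eta)\sigma\qquad(\checkmark). \tag{11}$$

*The geometry.* We have $y_{k+1}/y_k=1-\sigma s_k+is_k\sqrt{1-\sigma^2}$. The argument $t_k\in(0,1)$ of this number is also the angle from $v_k$ to $v_{k+1}$. From (11),

$$\sin t_k\ge\frac{s_k}2,\qquad t_k\le2s_k,\qquad r_{k+1}\le r_ke^{-\eta\sigma s_k/2}\le r_ke^{-\eta\sigma t_k/4}. \tag{12}$$

The first inequality supplies the angle that Lemma 3 needs at the next iterate. The last ones give $r_{k+1}\le(1-\eta\sigma c/4)r_k$. Since $1/M\le\eta\sigma c/10$, the corrections are supported in disjoint annuli, which carries the induction hypothesis forward. Moreover $r_k\to0$, for otherwise $\nu(r_k)$ would be bounded and $r_k$ would decrease geometrically.

We claim that

$$\operatorname{dist}(y_j,\ell_k)\ge\tfrac12\,c(\nu(r_j))^2\,r_j\qquad\text{for }j\ge k+2. \tag{13}$$

If $t_k+\dots+t_{j-1}\ge1$, then (12) gives $r_j\le(1-\eta\sigma/8)r_k=(1-2\sigma^2)r_k$. The line $\ell_k$ is at distance at least $(1-\sigma^2)r_k$ from the origin. So $\operatorname{dist}(y_j,\ell_k)\ge\sigma^2r_k$, which implies (13).

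If $t_k+\dots+t_{j-1}<1$, the vectors $v_{k+1},\dots,v_{j-1}$ all point to the same side of $\ell_k$. Since $y_{k+1}\in\ell_k$, the distance is at least $s_{k+1}r_{k+1}\sin t_k$, and (13) follows from (11) and (12).

By (13), $b_j$ vanishes on $\ell_k$ for $j\ge k+2$. By Lemma 3, so does $b_{k+1}$. Later corrections thus change neither the $k$th direction nor the function $\varphi$ shown to $L$. The points $(a_k,y_k)$ are the iterates for the final function (✓).

*Smoothness.* The derivatives of $b_k$ of order $m$ are at most $K_m(\nu(r_k))\,w(r_k)\,r_k^{2-m}$. By (9) this tends to zero for each $m$, and it has a bound that does not depend on the choices of $L$. Since the supports are disjoint, $\sum_k b_k$ converges in every $C^m$ norm. So $h$ is smooth and convex, with positive definite Hessian for $y\ne0$. It has the same value and gradient as $|y|^2/2$ at $y_0$. This proves (i), (ii) and (iv) (✓).

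*The limit.* The $a_k$ move monotonically along $J$ by at most $1/|a_0|$ in total. The iterates therefore converge to a point $(a_\infty,0)$ at which the gradient is $(a_\infty,0)\ne0$.

At $\alpha=4/(\Lambda_kr_k)$ the $k$th ray has not yet left $U$, and there $3\le|y|\le5$ and $|a|^2\ge|a_0|^2-2$. At that point $g>|a_0|^2/2+1/2=g(\bar x)\ge g(x_k)$. By convexity, $g>g(\bar x)$ on the rest of the ray. This proves (iii) (✓) and completes the proof of Proposition 1. □

## 3. The example for almost every starting point

We begin with a version of Zoutendijk's classical estimate [9]. Write $\gamma_k=-\nabla f(x_k)^td_k/|d_k|$.

**Lemma 4.** *Let $f\in\mathcal F$, and let $M\ge1$ bound $\|\nabla^2f\|$ on $\{f\le f(x_0)\}$. For every line search,*

$$f(x_k)-f(x_{k+1})\ge\eta\tau(1-\beta)\gamma_k^2/M. \tag{14}$$

*Suppose also that each set $\{f=t\}$ with $t>\min f$ contains only finitely many points with singular Hessian. Then $x_k$ converges. If the limit is not the minimizer, $\nabla^2f(x_k)$ is positive definite for all large $k$.*

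*Proof.* Define $\bar\alpha$ by $\varphi'(\bar\alpha)=\beta\varphi'(0)$. Both $\bar\alpha$ and $1$ are at least $(1-\beta)|\varphi'(0)|/(M|d_k|^2)$. By (4), $\alpha_k\ge\tau\min\{1,\bar\alpha\}$. Under either alternative in (3), the decrease is at least $\eta\tau\min\{1,\bar\alpha\}|\varphi'(0)|$. This gives (14).

If $f(x_k)\to\min f$, then $x_k$ tends to the minimizer. Otherwise the gradients stay away from zero, while $\gamma_k\to0$. So only finitely many gradient steps occur, and the Hessian is singular at every accumulation point. By hypothesis, there are only finitely many accumulation points.

By (3) and convexity, the value of $f$ at the midpoint of $x_k$ and $x_{k+1}$ has the same limit as $f(x_k)$. Strict convexity then gives $x_{k+1}-x_k\to0$. Hence the sequence converges. □

Say that $f$ has a *well of order $p$* on a ball $B=B(c,R)$ if $f=f(c)+\kappa|x-c|^p$ on $\overline B$, where $\kappa>0$ and $p\ge4$ is even. The next proposition uses a well to catch most starting points, and leaves a new well for later use.

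**Proposition 2.** *Let $n\ge3$, let $f\in\mathcal F$ have a well of order $p$ on $B$, let $L$ be standard, and let $0<\varepsilon<1$. There are $g\in\mathcal F$, a ball $B'$ of radius at most $\varepsilon$ with closure in $B$, and a set $E$ with $\mu(E)\ge1-3\varepsilon$, such that:*

*(i) $g-f$ has compact support in $B$, and $\|g-f\|_{C^{p-1}}\le\varepsilon$.*

*(ii) $g$ has a well of order $p+2$ on $B'$. In $B$, its Hessian is singular only at the center of $B'$ and on a line segment disjoint from $\overline{B'}$.*

*(iii) If $F\in\mathcal F$ equals $g$ outside $B'$, the iterates for $F$ that start in $E$ never enter $B'$.*

### 3.1. Two operations

*Shifting.* Fix a cutoff $\chi$ that is supported in the open unit ball and equals $1$ for $|x|\le1/2$. If a function equals $|x-c|^2/2$ plus a constant on $B(c,r)$, we *shift* it there by subtracting

$$r\,v^t(x-c)\,\chi((x-c)/r),\qquad|v|\le\varsigma.$$

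On $B(c,r/2)$ the result is $|x-c-rv|^2/2$ plus a constant. We fix $\varsigma\in(0,1/8]$ so small that the Hessian changes by at most $\xi=\min\{1/9,\delta/3\}$. For the exact search we take $\delta=1$.

*Capping.* Suppose the Hessian is positive definite at the minimizer $c$ and at a point $\bar x\ne c$. Take small balls $W$ around $c$ and $U$ around $\bar x$, with disjoint closures, such that the values on $\overline W$ are below the value at $\bar x$.

By Lemma 1, we can make the function equal to $|x-c|^2/2$ plus a constant near $c$. There we multiply its radial derivative by $Z(|x-c|/\varrho)^p$, with $\varrho$ small, and integrate inwards. This creates a well of order $p+2$ on a ball $B'\subset W$, and the Hessian stays positive definite on $W\setminus\{c\}$. Finally we apply Proposition 1 in $U$.

We call this *capping at $\bar x$*. It preserves the value and the gradient at $\bar x$. By Proposition 1(iii), the search rays of the sequence that starts at $\bar x$ miss $B'$. That sequence is therefore unaffected by later changes in $B'$.

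*The form of $g$.* Assume $c=0$ and $f(0)=0$. Fix a smooth radial $P$ with positive definite Hessian, equal to $|x|^2/2$ plus a constant for $|x|\le2$, and equal to $|x|^p$ for $|x|\ge3$. It is obtained by choosing the radial derivative divided by $|x|$ to be positive and non-decreasing.

The *candidates* for $g$ equal $f$ outside $B$ and $\kappa\rho^pG(x/\rho)$ in $B$. Here $G$ is smooth, strictly convex and equal to $P$ outside the unit ball, and $\rho<\min\{\varepsilon,R/8\}$. They satisfy

$$\|g-f\|_{C^{p-1}}\le\kappa\rho\,\big\|G-|\cdot|^p\big\|_{C^{p-1}}. \tag{15}$$

In both cases below, the last norm will have a bound that is known before $\rho$ is chosen. So (i) holds when $\rho$ is small.

### 3.2. Searches that accept unit steps

Choose a sublevel set $S\supset B$ of $f$ with $\mu(S)\ge1-\varepsilon$, and consider $x_0\in S$. For small $\rho$, (15) ensures that the Hessians of all our candidates are bounded on $S$ by $1+\max_S\|\nabla^2f\|$.

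If $x_k\notin B$ and its ray meets $B(0,R/2)$, convexity gives

$$\gamma_k\ge\kappa R^p(1-2^{-p})/\operatorname{diam}S. \tag{16}$$

By (14) there are at most $N-1$ such iterations, where $N$ does not depend on $x_0$, $\rho$ or the candidate. Once in $B$, the iterates stay in $B$.

From now on we describe points in the variable $x/\rho$, and we let $C$ be the closed ball of radius $2$ around the origin. In $B\setminus C$ the candidates are radial. So all iterations that start there, before the first visit to $C$, run along one line through the origin.

The *critical lines* of $x_0$ are the lines of the iterations counted after (16), in order, followed by this radial line if it occurs. There are at most $N$ of them. All other rays before the first visit to $C$ miss the unit ball.

Suppose two candidates differ only in a closed ball $D$ contained in the closed unit ball. An iteration whose line misses $D$ is the same for both, so induction on $k$ gives two facts:

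- If the first $j-1$ critical lines for one candidate miss $D$, then both have the same $j$th critical line, or neither has one.
- If all the critical lines miss $D$, the two sequences agree up to and including their first point in $C$. They agree forever if there is no such point.

*Hiding the minimizer from the critical lines.* Let $v$ be uniformly distributed in $B(0,\varsigma)$. A given line meets the closed ball with center $c+rv$ and radius $\zeta r$ with probability $O((\zeta/\varsigma)^{n-1})$. Fix $\zeta\le1/4$ so that this probability is at most $\varepsilon/N$.

Start with $G_0=P$ and $c_0=0$. For $j=1,\dots,N$, obtain $G_j$ by shifting $G_{j-1}$ on $B(c_{j-1},\zeta^{j-1})$. Let $c_j$ be the new minimizer, and let $D_j$ be the closed ball with center $c_j$ and radius $\zeta^j$.

By Fubini's theorem we can choose the shift so that the $j$th critical line for $G_{j-1}$ meets $D_j$ only for a set of $x_0$ of measure at most $\varepsilon/N$. The balls $D_j$ are nested. By the two facts above, there is a set $E_0\subset S$ with $\mu(E_0)\ge1-2\varepsilon$ on which all critical lines for $G_N$ miss $D_N$. For $x_0\in E_0$, changes in $D_N$ cannot affect the sequence until it has entered $C$.

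*The steps in $C$ are forced.* Successive shifts change the Hessian on disjoint annuli. So $\|\nabla^2G-I\|\le\xi$ on $C$, both for $G_N$ and after further nested shifts. The minimizer $c^*$ satisfies $|c^*|\le1/2$. For $x_k\in C$ it follows that

$$|x_k+d_k-c^*|\le\frac{2\xi}{1-\xi}|x_k-c^*|\le\frac14|x_k-c^*|.$$

Hence $x_k+d_k\in C$. On $[0,1]$ we have $|\varphi''/\varphi''(0)-1|\le3\xi\le\delta$, and $\varphi''(0)=-\varphi'(0)$. This implies (5), so $L$ returns $\alpha_k=1$.

Consequently, a sequence from $E_0$ that enters $C$ has a first point $y=y(x_0)$ in $D_N$. Further shifts in $D_N$ do not change this point.

*Sending these sequences to one point.* The annuli

$$\{\varsigma r/2\le|y-c_N|\le r\},\qquad r=\zeta^N(\varsigma/4)^l,\quad1\le l\le\lceil1/\varepsilon\rceil,$$

are disjoint. One of them therefore contains $y(x_0)$ only for a set of $x_0$ of measure at most $\varepsilon$. Fix that $r$, and remove this set from $E_0$ to obtain $E$.

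Shift on $B(c_N,r)$ with $v=\varsigma e_1$, and call the new minimizer $\bar x$. Shift again on $B(\bar x,\varsigma r/4)$ with the same $v$, so that $\bar x$ is no longer stationary. For $x_0\in E$ there are two cases:

- If $|y-c_N|<\varsigma r/2$, the unit step from $y$ goes to $\bar x$.
- If $|y-c_N|>r$, the unit step goes to $c_N$, and the next one goes to $\bar x$.

In both cases all iterates before $\bar x$ lie outside $B(\bar x,\varsigma r/4)$.

Now cap at $\bar x$, within this last ball. Test (5) involves only values and gradients at the two ends of a step. None of those used so far has changed, and changes in $B'$ do not affect them either. So every sequence from $E$ either stays outside $C$, or reaches $\bar x$ and then follows the sequence of Proposition 1. This gives (ii) and (iii).

It remains to bound the last norm in (15). We made $N+2$ shifts and one capping, on radii from a finite list determined by $N$, $\varepsilon$ and $\varsigma$. Up to translation and scaling, the capping is applied to a fixed local function. By Proposition 1(iv), the norm has a bound that depends neither on $\rho$ nor on the choices made along the way. We can thus fix $N$ first, then this bound, and then $\rho$. This proves Proposition 2 for searches that accept unit steps.

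### 3.3. The exact search

An exact search stops at the only point of its line where the slope vanishes. We first build a function that sends an open set of lines through the origin to a single non-stationary point.

Let $Q$ be $|x|^2/2$ shifted on the unit ball with $v\ne0$, and put $z_1=0$. Choose linearly independent vectors $v_1,\dots,v_n$ in turn, so that $v_j$ is a descent direction at $z_j$ that does not point at the minimizer. Let $z_{j+1}$ minimize $Q$ on $z_j+\mathbb Rv_j$. The points $z_1,\dots,z_{n+1}$ are distinct and non-stationary, and they lie in the unit ball.

For $j\le n$, write $x-z_j=\sum_lt_lv_l$. Use Lemma 1 to replace $Q$, in a small neighborhood of $z_j$, by

$$Q(z_j)+u_j+\tfrac12u_j^2,\qquad u_j(x)=\nabla Q(z_j)^t(x-z_j)+\tfrac12\sum_{l\ne j}t_l^2.$$

Compositions of this type also appear in [7]. Call the resulting function $T$. Near $z_j$ its Hessian is positive definite, and

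$$\nabla T=(1+u_j)\nabla u_j,\qquad\nabla^2T\,v_j=\left(\nabla Q(z_j)^tv_j\right)\nabla u_j.$$

So the Newton direction there is a positive multiple of $v_j$.

For $j<n$, the slope of $T$ along $v_j$ vanishes near $z_{j+1}$ exactly when the $j$th coordinate of $x$, in the basis $v_1,\dots,v_n$, equals that of $z_{j+1}$. Start close enough to $z_1$. By continuity, the $j$th step lands near $z_{j+1}$. It sets the $j$th coordinate to this value and changes no other coordinate. After $n-1$ steps the iterate lies on $z_n+\mathbb Rv_n$, and the next step ends exactly at $z_{n+1}$.

Let $\ell_*$ be a line through $0$ orthogonal to $\nabla T(0)$. On each line in a small neighborhood $V_0$ of $\ell_*$, among the lines through $0$, the minimizer of $T$ is close enough to $z_1$ for this argument to apply.

Let $A$ be a linear map that stretches $\ell_*$ and fixes its orthogonal complement. For a large stretching factor, the set $V$ of lines $\ell$ with $A\ell\in V_0$ has rotation invariant probability at least $1-\varepsilon$. By Lemma 1, make $P$ equal to $|Ax|^2/2$ plus a constant near $0$. Then replace $|Ax|^2/2$ by $s^2T(Ax/s)$, with $s$ small, and call the result $G$.

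By affine invariance, the iterates for $G$ reach $\bar x=sA^{-1}z_{n+1}$ from $0$, and also from the minimizer of $G$ on any line of $V$. Their earlier points stay away from $\bar x$ and from the minimizer of $G$. Capping at $\bar x$ with small enough balls does not affect these points, and neither do changes in $B'$. The function $G$ and the bounds for its capping do not depend on $\rho$. The same is true after any rotation of $G$.

Now follow the iterates for $f$ from a point $x_0\ne0$. If a ray passes through $0$, the sequence ends there, and we call the line of that ray $\ell(x_0)$. Otherwise the iterates never enter $B$, where the directions are radial. In that case only finitely many rays meet $B(0,R/2)$, by (14) and (16).

In either case the non-zero iterates, and all rays other than the one that reaches $0$, lie at a positive distance from $0$. Take $\rho$ so small that (i) holds and that this distance exceeds $3\rho$, except for a set of $x_0$ of measure at most $\varepsilon$.

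By Fubini's theorem, we can rotate $G$ and $V$ so that $\ell(x_0)$ is defined and lies outside $V$ only on a set of measure at most $\varepsilon$. Let $E$ be the complement of these two sets, and let $g$ be the candidate given by the rotated $G$, capped at $\bar x$. A sequence from $E$ either never comes within $3\rho$ of the origin, or is led to the rescaled point $\bar x$. This gives (ii) and (iii), and completes the proof of Proposition 2. □

### 3.4. Proof of Theorem 1

Shift $|x|^2/2$ on $B(0,\varepsilon)$ with $v\ne0$, taking $\varepsilon=1$ if (c) is not required. Within that ball, cap at $\bar x=0$ for $L_1$, with a well of order $4$ on a ball $B_1$. Call the result $f_1$.

If $L_1$ accepts unit steps, then (5) holds for the step from any $x_0$ with $|x_0|\ge\varepsilon$ to $0$, as in Section 3.2. So (c) holds for every function in $\mathcal F$ that equals $f_1$ outside $B_1$.

List the line searches so that each occurs infinitely often. For $j\ge1$, apply Proposition 2 to $f_j$ and $B_j$, with the $j$th search in the list and with $2^{-j}$ in place of $\varepsilon$. This gives $f_{j+1}$, $B_{j+1}$ and a set $E_j$.

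The well of $f_j$ has order $2j+2$, so $\|f_{j+1}-f_j\|_{C^{2j+1}}\le2^{-j}$. Therefore $f_j$ converges to a convex $C^\infty$ function $f$, which equals $f_j$ outside $B_j$. The balls $B_j$ shrink to a point $x^*$, and $\nabla f(x^*)=0$. Every line segment has a subsegment on which $f$ equals some $f_j$, so $f$ is strictly convex. Thus $f\in\mathcal F$.

The Hessian of $f$ is singular only at $x^*$ and on a sequence of segments that shrink to $x^*$. This proves (a) (✓).

A set $\{f=t\}$ with $t>f(x^*)$ meets finitely many of these segments, each in at most two points. By Lemma 4, the iterates converge for every $L_i$ and every $x_0$. If $L_i$ was used at stage $j$, the iterates from $E_j$ never enter $B_{j+1}$, so their limit is not $x^*$. The set of $x_0$ from which $L_i$ converges to $x^*$ therefore has measure at most $3\cdot2^{-j}$ for infinitely many $j$. It is a null set, and Lemma 4 gives (b) (✓). □

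## 4. The plane

The basic example needs two directions tangent to the level sets, so that the curvature can be substantial along one and tiny along the other. In the plane there is only one such direction, and a line search can exploit this.

*Proof of Theorem 3.* Return $\alpha=1$ if it satisfies (2). Otherwise define $\alpha'<\alpha''$ by

$$\varphi'(\alpha')=\beta\varphi'(0),\qquad\varphi'(\alpha'')=\eta\varphi'(0),$$

and return the smallest maximizer of $\varphi''$ on $[\alpha',\alpha'']$. By convexity this step satisfies (2). The search accepts unit steps, with $\delta=\min\{\beta,1/2-\eta\}$.

Suppose $x_k$ does not converge to the minimizer. Then $|\nabla f(x_k)|\ge c>0$, and $\gamma_k\to0$ by (14). A gradient step has $\gamma_k\ge c$, and a unit Newton step decreases $f$ by at least $\eta c^2/M$. So both occur only finitely often.

Take $k$ large. Put $u_k=d_k/|d_k|$ and $\|v\|_k^2=v^t\nabla^2f(x_{k+1})v$, and let $C$ denote constants independent of $k$. The length $\alpha''|d_k|$ is at most the diameter of the initial level set. The mean value theorem for $\varphi'$ on $[\alpha',\alpha'']$ therefore gives

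$$\|u_k\|_k^2\ge\gamma_k/C. \tag{17}$$

Let $e$ be a unit vector orthogonal to $\nabla f(x_{k+1})$. We have $|\nabla f(x_{k+1})^tu_k|\le\gamma_k$ and $|\nabla f(x_{k+1})^tu_{k+1}|=\gamma_{k+1}$. Since $n=2$, it follows that

$$u_k=\pm e+O(\gamma_k),\qquad u_{k+1}=\pm e+O(\gamma_{k+1}).$$

Equation (1) gives $e^t\nabla^2f(x_{k+1})u_{k+1}=0$. By the Cauchy–Schwarz inequality, $\|e\|_k^2\le C\gamma_{k+1}\|e\|_k$. Hence $\|u_k\|_k\le C(\gamma_k+\gamma_{k+1})$, and (17) yields

$$\sqrt{\gamma_k}\le C(\gamma_k+\gamma_{k+1}).$$

This forces $\gamma_{k+1}>\gamma_k>0$ for all large $k$, which contradicts $\gamma_k\to0$. □
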